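\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Range of the LAN Property for the Drift and Hurst Parameters in the Mixed Fractional O-U Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed fractional Ornstein-Uhlenbeck process, started from zero, is observed continuously on $[0,T]$. We let $T$, the drift $\alpha>0$ and the Hurst parameter $H\in(3/4,1)$ vary arbitrarily. Within this parameter set, the model is locally asymptotically normal (LAN) if and only if
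$$
T\,\frac{1-H}{4H-3}\to\infty\qquad\text{and}\qquad T\alpha\min\{1,\,\alpha+1-H\}\to\infty .
$$
For known $\alpha$ the first condition suffices, so LAN holds on a fixed interval as $H\downarrow3/4$, at the scale $(4H-3)^{3/2}$. The second condition is strictly stronger than the usual $\alpha T\to\infty$. In the gap between them, under the first condition, the limits are mixed normal.
\end{abstract}

\section{Introduction}
The Ornstein-Uhlenbeck (O-U) process is the basic model of mean reversion in finance and in the natural sciences. For data with long memory, its driving noise is often given a fractional component. The mixed fractional Brownian motion $M^H=B^H+W$, the sum of a fractional Brownian motion and an independent standard one, is a convenient choice: for $H>3/4$ it has long memory and yet is equivalent to a Brownian motion on bounded intervals \cite{Cheridito}. We study the model
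\begin{equation}\label{eq:model}
dX_t=-\alpha X_t\,dt+dM^H_t,\qquad t\in[0,T],\qquad X_0=0,
\end{equation}
with unknown parameter $\theta=(H,\alpha)\in\Theta=(3/4,1)\times(0,\infty)$.

For known $H$, the maximum likelihood estimator of $\alpha$ was analysed in \cite{CK19} using the filtering method of \cite{CCK16}. Chigansky and Kleptsyna \cite{CK23} proved LAN for the Hurst and scale parameters of the noise itself, in the large time and small noise regimes. Building on their work, Cai and Zhang \cite{CZ} obtained LAN for \eqref{eq:model} at each fixed $\theta\in\Theta$ as $T\to\infty$. High-frequency discrete samples are treated in \cite{CS,CSZ}, and at the point $H=3/4$ in \cite{CSXZ}. In all these results the centre of the local experiment is fixed. They do not say how long the record must be for a given $\theta$, and the information matrix degenerates on every side of $\Theta$.

Our objective is to find exactly how far the theorem of \cite{CZ} extends. We give a necessary and sufficient condition for LAN along an arbitrary sequence $(\theta_n,T_n)$. For a first order autoregression, the corresponding dividing line is the discrete form of $\alpha T\to\infty$; see \cite{Phillips,GP}. The answer for \eqref{eq:model} differs in two ways. First, LAN in $H$ does not require $T\to\infty$. Second, $\alpha T\to\infty$ is not enough for LAN in $\alpha$. When $\alpha$ and $1-H$ are both small, the noise contains an almost linear random trend. The initial relaxation of $X$ towards the level set by this trend can then carry more information about $\alpha$ than the rest of the path.

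The proofs in \cite{CK23,CZ} rest on a Hilbert boundary value problem, with estimates that are uniform on compact parameter sets. We compare two reproducing kernels instead, with constants that are uniform on all of $\Theta$. This step is in the spirit of Lubinsky's comparison method for orthogonal polynomials \cite{Lubinsky}. The treatment of Gaussian likelihoods by operator and Hilbert-Schmidt norms is classical, and is also used in \cite{CS,CSZ}.

\section{Main Result}
\subsection{The LAN Property along a Sequence and H\'ajek Lower Bound}
Let $\PP^T_\theta$ be the law of \eqref{eq:model} on $C[0,T]$. Fix any sequence $(\theta_n,T_n)$ in $\Theta\times(0,\infty)$. Stochastic limits are taken under $\PP^{T_n}_{\theta_n}$, and the index $n$ is usually omitted.

\begin{defn}\label{def:LAN}
The model is LAN along $(\theta_n,T_n)$ if there are nonsingular matrices $\phi_n$ and random vectors $Z_n\Rightarrow N(0,\Id)$ with the following property. For each $u\in\R^2$, the point $\theta_n+\phi_nu$ belongs to $\Theta$ for all large $n$, and
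\begin{equation}\label{eq:LAN}
\log\frac{d\PP^{T_n}_{\theta_n+\phi_nu}}{d\PP^{T_n}_{\theta_n}}=u^\top Z_n-\frac12|u|^2+o_{\PP}(1).
\end{equation}
LAN in $H$, or in $\alpha$, is the same property for the one-parameter family in which the other coordinate is known and equal to its value in $\theta_n$.
\end{defn}

Under LAN, the H\'ajek-Le Cam theorem \cite{LCY} gives
\begin{equation}\label{eq:Hajek}
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|u|\le c}\EE_{\theta_n+\phi_nu}\,\ell\big(\phi_n^{-1}(\hat\theta_n-\theta_n)-u\big)\ge \EE\,\ell(Z),\qquad Z\sim N(0,\Id),
\end{equation}
for all estimators $\hat\theta_n$ and every bounded, continuous, symmetric loss $\ell\ge0$ with convex sublevel sets. If \eqref{eq:LAN} also holds for bounded sequences $u_n$, then by Le Cam's third lemma $\theta_n+\phi_nZ_n$ attains this bound. That estimator uses the centre $\theta_n$. We do not construct a single estimator that is efficient along all sequences.

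\subsection{Main Theorem: When the Mixed O-U Process Is LAN}
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Put
$$
\eps=4H-3,\qquad \delta=1-H,\qquad \beta=2H-1,\qquad a=\Gamma(2H+1)\sin(\pi H).
$$
Then $\eps+4\delta=1$ and $a\asymp\delta$. The spectral density of the noise is $\Lambda(\lambda)=\Lambda_H(\lambda)=1+a|\lambda|^{-\beta}$. Define
\begin{equation}\label{eq:I}
h_1=\partial_H\log\Lambda_H,\qquad h_2(\lambda)=-\frac{2\alpha}{\alpha^2+\lambda^2},\qquad I_{ij}(\theta)=\frac1{4\pi}\int_\R h_ih_j\,d\lambda .
\end{equation}
In particular $I_{22}=1/(2\alpha)$. The two effective sample sizes are
$$
N_H=\frac{T\delta}{\eps},\qquad N_\alpha=T\alpha\min\{1,\alpha+\delta\}.
$$

\begin{thm}\label{th:main}
Along any sequence $(\theta_n,T_n)$ in $\Theta\times(0,\infty)$, the model \eqref{eq:model} is
\begin{enumerate}
\item[(i)] LAN in $H$ if and only if $N_H\to\infty$;
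\item[(ii)] LAN in $\alpha$ if and only if $N_\alpha\to\infty$;
\item[(iii)] LAN in $(H,\alpha)$ if and only if $N_H\to\infty$ and $N_\alpha\to\infty$.
\end{enumerate}
In these cases one can take $\phi=(TI_{11})^{-1/2}$, $(TI_{22})^{-1/2}$ and $(TI)^{-1/2}$ respectively. With these choices \eqref{eq:LAN} also holds for bounded sequences $u_n$.
\end{thm}

\begin{remark}
For fixed $\theta$, part (iii) gives the theorem of \cite{CZ}, except that $I_{12}$ is printed there with the opposite sign. This sign does not affect the diagonal of $I^{-1}$. The necessity statements exclude every normalization $\phi_n$, and their proof uses the requirement that the local alternatives lie in $\Theta$.
\end{remark}

Suppose that $N_H\to\infty$ and $\alpha T\to\infty$ while $N_\alpha$ stays bounded. Then $\alpha\to0$ and $\delta\to0$, and the next theorem applies. Let
\begin{equation}\label{eq:J}
\mathcal G=\exp\Big(\frac1\pi\int_\R\frac{\log\Lambda(\alpha x)}{1+x^2}\,dx\Big),\qquad J=\frac{1}{2\alpha^{1+2H}\mathcal G}.
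\end{equation}

\begin{thm}\label{th:LAMN}
Suppose that $\alpha\to0$, $\delta\to0$, $\alpha T\to\infty$ and $\delta T\to\infty$. Then $J\asymp\alpha^{-2}(\alpha+\delta)^{-1}$, and there are statistics $(Z_n,\xi_n,\eta_n)\in\R^2\times\R\times\R$, converging in law to a standard normal vector $(Z,\xi,\eta)$, such that
\begin{equation}\label{eq:LAMN}
\log\frac{d\PP^T_{\theta+v}}{d\PP^T_\theta}
=v^\top(TI)^{1/2}Z_n+v_2\sqrt J\,\xi_n\eta_n-\frac12\Big(Tv^\top Iv+v_2^2J\xi_n^2\Big)+o_\PP(1)
\end{equation}
for every sequence $v=(v_1,v_2)$ for which $Tv^\top Iv+v_2^2J$ is bounded.
\end{thm}

Thus the information about $\alpha$ acquires the random term $J\xi^2$, and $J/(TI_{22})\asymp1/N_\alpha$. Along subsequences on which the normalized coefficients converge, \eqref{eq:LAMN} is local asymptotic mixed normality in the sense of \cite{Jeganathan}.

The same estimates give lower bounds with no asymptotic assumption. When $N_H\to\infty$ and $\alpha T\to\infty$, they have the order of the local scales in the two theorems.

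\begin{prop}\label{prop:finite}
Put
$$
\rho_1=\frac{\eps\delta}{\sqrt{1+N_H}},\qquad \rho_2=\frac{\alpha}{\sqrt{\alpha T+1/\min\{1,\alpha+\delta\}}}.
$$
There is an absolute $c>0$ such that the following holds for all $\theta\in\Theta$, $T>0$ and $i=1,2$. Let $\theta'$ be obtained by adding $c\rho_i$ to the $i$-th coordinate of $\theta$. Then $\theta'\in\Theta$, and under at least one of $\theta,\theta'$, any estimator of that coordinate errs by at least $c\rho_i/2$ with probability at least $1/4$.
\end{prop}

\subsection{Examples}
\noindent\textbf{A fixed interval.} Let $T$ be fixed, $\alpha$ known and $H\downarrow3/4$. Then $N_H\to\infty$. By Lemma \ref{lem:info} below, LAN in $H$ and the bound \eqref{eq:Hajek} hold with
$$
\phi=\sqrt{\frac{8}{9T}}\;(4H-3)^{3/2}.
$$

\noindent\textbf{Slow reversion and very long memory.} Let $\alpha=1-H=T^{-\gamma}$ with $0<\gamma<1$ and $T\to\infty$. Both $\alpha T$ and $N_H$ diverge, but LAN holds only for $\gamma<1/2$. For $\gamma>1/2$ the local scale of $\alpha$ is $J^{-1/2}\asymp T^{-3\gamma/2}$, which is smaller than the scale $T^{-(1+\gamma)/2}$ predicted by \eqref{eq:I}. At $v=(0,u/\sqrt J)$ the log-likelihood ratio tends to $u\xi\eta-u^2\xi^2/2$, whose maximizer $\eta/\xi$ has the Cauchy law.

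\medskip
\noindent\textbf{The two critical windows for $H$.} At both ends of the range of $H$, the experiment that replaces the Gaussian shift can be identified.

\begin{prop}\label{prop:limits}
Let $\alpha$ be known. The following experiments, indexed by $u>0$, converge weakly in Le Cam's sense.
\begin{enumerate}
\item[(a)] If $T\to0$ and $4H-3=uT$, the limit consists in observing
$$
dY_s=\frac{3}{\sqrt{32}}\,e^{-us}\,ds+dW_s,\qquad s\ge0 .
$$
\item[(b)] If $T\to\infty$ and $1-H=u/T$, the limit consists in observing the centred Gaussian linear process indexed by $\{\psi\in L^2[0,1]:\int\psi=0\}$ with variance
$$
\int_0^1\psi^2\,ds+2u\int_0^1\!\!\int_0^1\psi(s)\psi(t)\log\frac1{|s-t|}\,ds\,dt .
$$
\end{enumerate}
\end{prop}

\section{Useful Lemmas for the Covariance Operators}
We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm.

First we collect some facts on Gaussian likelihoods. Let $\Xi$ be an isonormal process on a real separable Hilbert space. For a self-adjoint Hilbert-Schmidt operator $B$ with eigenpairs $(b_i,e_i)$, put $Q(B)=\sum b_i(\Xi(e_i)^2-1)$. The map $Q$ is linear and $\EE Q(B)^2=2\|B\|_2^2$.

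Let $G$ be positive and invertible, with $\|G-\Id\|_2<\infty$. By the Feldman-H\'ajek theorem \cite{Bogachev}, the centred Gaussian law with covariance $G$ is equivalent to the law of $\Xi$, with log-density
\begin{equation}\label{eq:L}
L(G)=\frac12Q(C)+\frac12\sum_i\big(\log(1-c_i)+c_i\big),\qquad C=\Id-G^{-1},
\end{equation}
where the $c_i$ are the eigenvalues of $C$.

\begin{lem}\label{lem:gauss}
(a) If $\|G_n-G_n'\|_2\to0$, and $\|G_n'-\Id\|_2$ and $\|(G_n')^{-1}\|$ are bounded, then $L(G_n)-L(G_n')=o_\PP(1)$.

(b) If $\|B_n\|\to0$ and $\|B_n\|_2$ is bounded, then $L(\Id+B_n)=\frac12Q(B_n)-\frac14\|B_n\|_2^2+o_\PP(1)$. If moreover $\|B_n\|_2^2\to2\tau^2$, then $\frac12Q(B_n)\Rightarrow N(0,\tau^2)$.

(c) If $L(G_n)\Rightarrow N(-\tau^2/2,\tau^2)$, then $\|G_n-\Id\|\to0$ and $\|G_n-\Id\|_2^2\to2\tau^2$.
\end{lem}

\begin{proof}
(a) We have $dC=G^{-1}(dG)G^{-1}$, and the sum in \eqref{eq:L} has differential $-\operatorname{tr}((G-\Id)\,dC)$. Integrating along the segment from $G_n'$ to $G_n$ shows that both terms of \eqref{eq:L} change by $O(\|G_n-G_n'\|_2)$ in $L^2(\PP)$.

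(b) This follows from Taylor's formula and Lyapunov's central limit theorem.

(c) The characteristic function of $L(G_n)$ at $z$ has modulus $\prod(1+z^2c_i^2)^{-1/4}$. Hence $\sum\log(1+z^2c_i^2)\to2z^2\tau^2$. Comparing $z^2=1$ with $z^2=2$ gives
$$
\sum_i\log\Big(1+\frac{c_i^4}{1+2c_i^2}\Big)\to0 .
$$
So $\sup|c_i|\to0$, and then $\sum c_i^2\to2\tau^2$.
\end{proof}

Next we work in $L^2(\R,d\lambda/2\pi)$, with $\hat\psi(\lambda)=\int\psi(t)e^{-\ii\lambda t}dt$. For real $\psi$, the variance of $\int\psi\,dM^H$ is $\|\Lambda^{1/2}\hat\psi\|^2$. For fixed $H$ and $T$, this norm is equivalent to the usual one on $L^2[0,T]$. Hence
$$
E_0=\{\hat\psi:\psi\in L^2[0,T]\},\qquad E=\Lambda^{1/2}E_0
$$
are closed subspaces. Let $P_0$ and $P$ be the orthogonal projections on them. Identifying a function $g$ with multiplication by $g$, put
$$
A_0(g)=P_0\,g\,P_0,\qquad A(g)=P\,g\,P .
$$
All our symbols satisfy $g(-\lambda)=\overline{g(\lambda)}$. The operators therefore preserve the real subspaces given by real $\psi$, and have the same norms there.

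Since $\Lambda$ decreases and $\lambda\Lambda(\lambda)$ increases on $(0,\infty)$,
\begin{equation}\label{eq:ratio}
\Lambda(\mu)/\Lambda(\lambda)\quad\text{lies between}\quad1\quad\text{and}\quad|\lambda/\mu| .
\end{equation}
Define the probability density $\nu(\lambda)=\delta T^{2\delta}|\lambda|^{-\beta}\mathbf 1_{\{|\lambda|\le1/T\}}$ and the norm
$$
[g]^2=\int_\R|g(\lambda)|^2\Big(\sqrt{T/|\lambda|}+\nu(\lambda)\Big)d\lambda .
$$
The following lemma removes the weight $\Lambda$, uniformly in $H$ and $T$.

\begin{lem}\label{lem:white}
If $g\in L^2(\R)$ and $[g]<\infty$, then
$$
\|A(g)-A_0(g)\|_2\lesssim[g],\qquad \|A_0(g)\|_2^2\le\frac T{2\pi}\int_\R|g|^2d\lambda .
$$
\end{lem}

\begin{proof}
For $\lambda\ne0$, let $k_\lambda\in E$ and $d_\lambda\in E_0$ represent evaluation at $\lambda$ in these spaces. Thus $d_\lambda$ is the Fourier transform of $e^{\ii\lambda t}\mathbf 1_{[0,T]}$, and $\|d_\lambda\|^2=T$. This gives the second bound. Moreover,
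$$
A(g)-A_0(g)=(P-P_0)gP+P_0g(P-P_0),\qquad
\|g(P-P_0)\|_2^2=\frac1{2\pi}\int|g|^2\|k_\lambda-d_\lambda\|^2d\lambda .
$$
It is therefore enough to prove
\begin{equation}\label{eq:kernel}
\|k_\lambda-d_\lambda\|^2\lesssim\sqrt{T/|\lambda|}+\nu(\lambda).
\end{equation}

\emph{The case $|\lambda|\ge1/T$.} By symmetry take $\lambda>0$. Let $\chi$ be the trapezoidal function that equals $1$ on $[0,T]$ and vanishes outside $[-1/\lambda,T+1/\lambda]$. Then $|\hat\chi(y)|\le\min\{2/|y|,4\lambda/y^2\}$. Put
$$
f_1(\mu)=\big(\Lambda(\lambda)/\Lambda(\mu)\big)^{1/2}\hat\chi(\mu-\lambda).
$$
By Plancherel's theorem $\langle f,f_1\rangle=f(\lambda)$ for $f\in E$, so $k_\lambda=Pf_1$. By \eqref{eq:ratio},
$$
\big|(\Lambda(\lambda)/\Lambda(\mu))^{1/2}-1\big|^2\le\min\{|\mu-\lambda|^2/\lambda^2,\ |\mu-\lambda|/\lambda\}.
$$
It follows that $\|f_1-\hat\chi(\cdot-\lambda)\|^2\lesssim1/\lambda$, and hence $\|f_1-d_\lambda\|^2\lesssim1/\lambda$.

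Now let $T'\ge0$ be the largest multiple of $2\pi/\lambda$ not exceeding $T$, and let $d'$ be the Fourier transform of $e^{\ii\lambda t}\mathbf 1_{[0,T']}$. Then
$$
\|d'-d_\lambda\|^2\le2\pi/\lambda,\qquad |d'(\mu)|=\frac{2|\sin(\mu T'/2)|}{|\mu-\lambda|}.
$$
The function $f_2=(\Lambda/\Lambda(\lambda))^{1/2}d'$ belongs to $E$. By \eqref{eq:ratio} and the inequality $\sin^2y\le|y|^{1/2}$,
$$
\|f_2-d'\|^2\lesssim\int_{|\mu|\ge\lambda/2}\frac{\min\{1,|\mu-\lambda|^2/\lambda^2\}}{|\mu-\lambda|^2}\,d\mu
+\int_{|\mu|<\lambda/2}\frac{\lambda}{|\mu|}\,\frac{\sqrt{|\mu|T}}{\lambda^2}\,d\mu
\lesssim\frac1\lambda+\sqrt{\frac T\lambda}.
$$
Since $k_\lambda-d_\lambda=P(f_1-f_2)+(f_2-d_\lambda)$ and $1/\lambda\le\sqrt{T/\lambda}$, we obtain \eqref{eq:kernel}.

\emph{The case $|\lambda|\le1/T$.} Let $f=\Lambda^{1/2}\hat\psi\in E$ have norm one. Fix $\chi_0\in C_c^\infty(\R)$ with $\chi_0(t)=t$ on $[0,1]$. Then $\hat\psi'(\lambda)=-\ii\int\psi(t)\,T\chi_0(t/T)e^{-\ii\lambda t}dt$. By the Cauchy-Schwarz inequality and the bound $1/\Lambda(\mu)\le(1+|\mu|T)/\Lambda(1/T)$,
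$$
|\hat\psi'(\lambda)|^2\lesssim\int\frac{T^4|\hat\chi_0(T(\mu-\lambda))|^2}{\Lambda(\mu)}\,d\mu\lesssim\frac{T^3}{\Lambda(1/T)},\qquad|\lambda|\le1/T .
$$
Together with \eqref{eq:ratio}, this gives $\Lambda(\lambda)|\hat\psi(\lambda)-\hat\psi(0)|^2\lesssim T$ on that interval. Thus $\Lambda(\lambda)|\hat\psi(0)|^2\lesssim|f(\lambda)|^2+T$. Integrating over $|\lambda|\le1/T$, we find
$$
|\hat\psi(0)|^2\big(2/T+aT^{-2\delta}/\delta\big)\lesssim1 .
$$
Therefore $|f(\lambda)|^2\lesssim T+\Lambda(\lambda)|\hat\psi(0)|^2\lesssim T+\nu(\lambda)$. Taking the supremum over $f$ gives the same bound for $\|k_\lambda\|^2$. Since $\|d_\lambda\|^2=T\le\sqrt{T/|\lambda|}$, \eqref{eq:kernel} follows.
\end{proof}

For a displacement $v=(v_1,v_2)$ of the parameter, put
\begin{gather*}
\kappa_1=\frac{|v_1|}{\eps\delta},\qquad\kappa_2=\frac{|v_2|}\alpha,\qquad\kappa=\kappa_1+\kappa_2,\qquad\alpha'=\alpha+v_2,\\
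r=\frac{\Lambda_{H+v_1}}{\Lambda_H}-1,\qquad m_\alpha(\lambda)=\frac1{\alpha-\ii\lambda}.
\end{gather*}
If $\kappa\le1/8$, then $\theta+v\in\Theta$. Note that $h_2=-2\operatorname{Re}m_\alpha$. We control all symbols by the two envelopes
$$
\Phi_1(\lambda)=\begin{cases}|\lambda/\delta|^{-\eps\delta/2},&|\lambda|\le\delta,\\ |\lambda/\delta|^{-\beta+\eps\delta/2},&|\lambda|>\delta,\end{cases}
\qquad\Phi_2(\lambda)=\frac{\alpha}{\sqrt{\alpha^2+\lambda^2}},
$$
and we set $L_1=N_H$ and $L_2=\alpha T$.

\begin{lem}\label{lem:env}
For $i=1,2$,
\begin{equation}\label{eq:envint}
T\int(\Phi_i^2+\Phi_i^4)\,d\lambda\lesssim L_i,\qquad[\Phi_i]^2\lesssim1+\sqrt{L_i}.
\end{equation}
If $\kappa\le1/8$, then $|v_ih_i|+|v_i\lambda h_i'|\lesssim\kappa_i\Phi_i$, and
$$
|r-v_1h_1|\lesssim\kappa_1^2\Phi_1,\qquad|v_2m_{\alpha'}|\lesssim\kappa_2\Phi_2,\qquad|v_2(m_{\alpha'}-m_\alpha)|\lesssim\kappa_2^2\Phi_2 .
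$$
\end{lem}

\begin{proof}
The statements involving $\Phi_2$ follow from the substitution $\lambda=\alpha x$ and from $\Phi_2\le1$. For $\Phi_1$, use $2\beta-1=\eps$ and $\eps\delta\le\min\{\eps/4,1/16\}$. Direct integration gives
\begin{gather*}
T\int\Phi_1^2\lesssim\frac{\delta T}\eps,\qquad T\int\Phi_1^4\lesssim\delta T,\qquad\int\Phi_1^2\sqrt{T/|\lambda|}\lesssim\sqrt{\delta T},\\
\int\Phi_1^2\,\nu\le1+\int|\lambda/\delta|^{-\eps\delta}\nu=1+\frac{2(\delta T)^{\eps\delta}}{2-\eps}.
\end{gather*}
Since $\delta T\le N_H$, this proves \eqref{eq:envint}.

Let $x=\lambda/\delta$ and $w=1-1/\Lambda$. Since $a\delta^{-\beta}\asymp\delta^{2\delta}\asymp1$, we have $w\asymp\min\{1,|x|^{-\beta}\}$, and clearly $|\lambda w'|\le w$. Also $\partial_H\log a=-1/\delta+O(1)$ and $\partial_H^2\log a=O(\delta^{-2})$. Thus
\begin{equation}\label{eq:h1}
h_1=-w\,(b+2\log|x|),\qquad b=\frac1\delta+2\log\delta+O(1).
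\end{equation}
With $y=\eps\delta\,|\log|x||$ we have $\Phi_1\asymp we^{y/2}$, so
$$
|v_1h_1|+|v_1\lambda h_1'|\lesssim\kappa_1w(1+y)\lesssim\kappa_1\Phi_1 .
$$
Finally, $r=w(e^z-1)$ with $z=-v_1(b+2\log|x|)+O(\kappa_1^2)$, and $|z|\le C\kappa_1+2\kappa_1y$. Hence
$$
|r-v_1h_1|\lesssim\kappa_1^2w(1+y)^2e^{y/4}\lesssim\kappa_1^2\Phi_1 .\qedhere
$$
\end{proof}

The last lemma shows that the two scores never become collinear.

\begin{lem}\label{lem:info}
On $\Theta$ we have $I_{11}\asymp\eps^{-3}\delta^{-1}$ and $\sup_\Theta I_{12}^2/(I_{11}I_{22})<1$. Consequently
\begin{equation}\label{eq:sigma}
\sigma^2:=Tv^\top Iv\asymp\kappa_1^2L_1+\kappa_2^2L_2 .
\end{equation}
Moreover $\eps^3I_{11}\to9/8$ as $H\downarrow3/4$.
\end{lem}

\begin{proof}
Lemma \ref{lem:env} gives $|h_1|\lesssim\Phi_1/(\eps\delta)$, and hence the upper bound on $I_{11}$. By \eqref{eq:h1}, restricted to $|x|\ge1$,
$$
I_{11}\gtrsim\delta\int_0^\infty(b+2y)^2e^{-\eps y}dy=\frac\delta\eps\Big(\big(b+\tfrac2\eps\big)^2+\frac4{\eps^2}\Big)\gtrsim\frac\delta\eps\Big(\frac1{\delta^2}+\frac1{\eps^2}\Big)\asymp\frac1{\eps^3\delta}.
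$$

Suppose that $I_{12}^2/(I_{11}I_{22})\to1$ along a sequence. Then suitable multiples of $h_1(\alpha x)$ converge to $1/(1+x^2)$ in $L^2$, and almost everywhere along a subsequence. For $x\ge1$ these multiples have the form $\omega_n(x)(A_n+B_n\log x)$, where $\omega_n(x)=w(\alpha x)/w(\alpha)\in[1/x,1]$. Convergence at two points shows that $(A_n,B_n)$ is bounded. A limit point $(A,B)$ satisfies
$$
\frac{|A+B\log x|}x\le\frac1{1+x^2}\le|A+B\log x|\qquad\text{for almost all }x\ge1 .
$$
The first inequality forces $A=B=0$, which contradicts the second.

As $H\downarrow3/4$, the range $|\lambda|\le1$ contributes $O(1)$ to $I_{11}$. In the remaining range substitute $|\lambda|=e^{y/\eps}$. Since $a^2\to9\pi/32$, dominated convergence gives
$$
\eps^3I_{11}\to\frac1{2\pi}\cdot\frac{9\pi}{32}\int_0^\infty4y^2e^{-y}dy=\frac98 .\qedhere
$$
\end{proof}

\section{Proof of the Main Results}
\subsection{The Proof Roadmap}
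Fix the centre $\theta$ and put $Y_t=X_t+\alpha\int_0^tX_s\,ds$. Observing $Y$ is the same as observing $X$. Under $\PP^T_\theta$, the process
$$
\Xi(f)=\int_0^T\psi\,dY,\qquad f=\Lambda^{1/2}\hat\psi\in E,\quad\psi\text{ real},
$$
is isonormal. Under $\PP^T_{\theta+v}$ we have $dY_t=dM_t^{H+v_1}-v_2X_t\,dt$, and therefore
$$
\Xi(f)=\int_0^T\Big(\psi(s)-v_2\int_s^Te^{-\alpha'(t-s)}\psi(t)\,dt\Big)dM^{H+v_1}_s .
$$
Extend $\psi$ by zero. As a function of $s\in\R$, the integral $\int_s^\infty e^{-\alpha'(t-s)}\psi(t)dt$ has Fourier transform $m_{\alpha'}\hat\psi$. It vanishes for $s>T$. For $s<0$ it equals $e^{\alpha's}\int_0^Te^{-\alpha't}\psi(t)dt$, and this part must be subtracted. Accordingly, define $p_\alpha,q_\alpha\in E$ by
$$
\langle f,p_\alpha\rangle=\int_0^Te^{-\alpha t}\psi(t)\,dt,\qquad q_\alpha=P(\Lambda^{1/2}m_\alpha).
$$
The covariance operator of $\Xi$ under $\PP^T_{\theta+v}$ is then
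\begin{equation}\label{eq:G}
G=S^*(\Id+D)S,\qquad S=S_0+R,
\end{equation}
where
$$
D=A(r),\qquad S_0=\Id-A(v_2m_{\alpha'}),\qquad R=v_2\langle\cdot,p_{\alpha'}\rangle\,q_{\alpha'} .
$$
The operator $S$ is invertible because it is similar to the identity plus a Volterra operator. The operator $\Id+D$ is invertible by the equivalence of norms noted above. For $\kappa\le1/8$, Lemmas \ref{lem:white} and \ref{lem:env} show that $G-\Id$ is Hilbert-Schmidt, so the log-likelihood ratio is $L(G)$.

Put $G_0=S_0^*(\Id+D)S_0$. The difference $G-G_0$ has rank at most two and comes from the initial condition. Two key lemmas describe $G_0$ and this difference.

\begin{lem}\label{key}
Let $\kappa\le1/8$ and $g=v_1h_1+v_2h_2$, and let $\sigma$ be as in \eqref{eq:sigma}. For all $\theta\in\Theta$ and $T>0$, each of the quantities
$$
\|G_0-\Id-A(g)\|_2,\qquad\big|\,\|A(g)\|_2-\sqrt2\,\sigma\big|,\qquad\|A(g)\|,\qquad\|D\|,\qquad\|S_0-\Id\|
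$$
is at most $C\sqrt\kappa\,(1+\sigma)$, with an absolute constant $C$.
\end{lem}

\begin{lem}\label{key2}
(a) For all $\theta\in\Theta$ and $T>0$,
$$
\|p_\alpha\|^2\|q_\alpha\|^2\lesssim\frac1{\alpha^2\min\{1,\alpha+\delta\}}.
$$
(b) Suppose that $\alpha\to0$, $\delta\to0$ and $\alpha T\to\infty$. Then
$$
\|p_\alpha\|^2\|q_\alpha\|^2\sim J\asymp\frac1{\alpha^2(\alpha+\delta)},\qquad\langle p_\alpha,q_\alpha\rangle=o(\|p_\alpha\|\|q_\alpha\|).
$$
If also $\alpha'/\alpha\to1$, then $\|p_{\alpha'}-p_\alpha\|=o(\|p_\alpha\|)$ and $\|q_{\alpha'}-q_\alpha\|=o(\|q_\alpha\|)$.
\end{lem}

We first deduce the main results from these lemmas.

\begin{proof}[Proof of Theorem \ref{th:main}]
We prove (iii). Parts (i) and (ii) follow by the same argument restricted to $v_2=0$, where $R=0$, and to $v_1=0$, respectively.

\emph{Sufficiency.} At first assume only that $N_H\to\infty$ and $\alpha T\to\infty$. Put
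\begin{equation}\label{eq:Z}
Z_n=\tfrac12(TI)^{-1/2}\big(Q(A(h_1)),\,Q(A(h_2))\big)^\top .
\end{equation}
Let $v=(TI)^{-1/2}u_n$ with $u_n$ bounded. Then $\sigma=|u_n|$, and $\kappa\to0$ by \eqref{eq:sigma}. Lemma \ref{key} gives
\begin{equation}\label{eq:regular}
\|G_0-\Id-A(g)\|_2+\|A(g)\|+\|D\|+\|S_0-\Id\|\to0,\qquad\|A(g)\|_2^2=2|u_n|^2+o(1).
\end{equation}
Since $\frac12Q(A(g))=u_n^\top Z_n$, Lemma \ref{lem:gauss}(b) and the Cram\'er-Wold device yield $Z_n\Rightarrow N(0,\Id)$.

Now let $N_\alpha\to\infty$. By \eqref{eq:sigma}, $v_2^2\lesssim\sigma^2\alpha/T$, so Lemma \ref{key2}(a) gives $\|R\|_2^2\lesssim\sigma^2/N_\alpha\to0$. Hence $\|G-\Id-A(g)\|_2\to0$, and \eqref{eq:LAN} follows from Lemma \ref{lem:gauss}(a,b).

\emph{Necessity.} Suppose that LAN holds with some $\phi_n$. Fix $u$ and let $v=\phi_nu$. For every $K$, both points $\theta\pm Kv$ eventually belong to $\Theta$. Thus $K|v_1|<\min\{\eps/4,\delta\}\le2\eps\delta$ and $K|v_2|<\alpha$ eventually, which means that $\kappa\to0$. By Lemma \ref{lem:gauss}(c),
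$$
\|G-\Id\|\to0,\qquad\|G-\Id\|_2\to\sqrt2\,|u| .
$$
By Lemma \ref{key}, $\|G_0-\Id\|=o(1+\sigma)$. Since $G-G_0$ has rank at most two, it follows that $\|G-G_0\|_2=o(1+\sigma)$. Using Lemma \ref{key} again, we get $\sigma=|u|+o(1+\sigma)$, that is, $\sigma\to|u|$.

This holds for every $u$, so $\phi_n^\top TI\phi_n\to\Id$. The squared norm of the $i$-th row of $\phi_n$ is therefore asymptotic to $((TI)^{-1})_{ii}$. By Lemma \ref{lem:info}, the two squared norms are of the orders
$$
\frac{(\eps\delta)^2}{N_H}\qquad\text{and}\qquad\frac{\alpha^2}{\alpha T}.
$$
Because $\kappa\to0$ for each $u$, we conclude that $N_H\to\infty$ and $\alpha T\to\infty$.

It remains to exclude a subsequence on which $N_\alpha\le K_0<\infty$. On such a subsequence $\alpha+\delta\to0$, so Lemma \ref{key2}(b) applies. For every fixed $u$ we now know that $\sigma$ is bounded. Hence $\|D\|\to0$ and $\|S_0\|\to1$. Since $\|G\|\to1$, formula \eqref{eq:G} gives $\limsup\|S\|\le1$, and so
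\begin{equation}\label{eq:two}
\limsup\|R\|\le2\qquad\text{for every }u .
\end{equation}
On a further subsequence, one fixed entry of the second row of $\phi_n$ has square $\gtrsim\alpha/T$. Take $u$ along the corresponding coordinate axis. Then
$$
\|R\|^2\sim v_2^2J\gtrsim\frac{|u|^2}{N_\alpha}\ge\frac{|u|^2}{K_0}.
$$
For large $|u|$ this contradicts \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:LAMN}]
Here $N_H\ge\delta T\to\infty$ and $\alpha T\to\infty$. So \eqref{eq:regular} holds with $u_n=(TI)^{1/2}v$, and the vector \eqref{eq:Z} is asymptotically standard normal.

Apply the Gram-Schmidt procedure to $(q_\alpha,p_\alpha)$, obtaining $(e,e')$. Set $\xi_n=\Xi(e)$ and $\eta_n=\Xi(e')$. The sequence $\tau=v_2\sqrt J$ is bounded, and Lemma \ref{key2}(b) gives $\|R-\tau\langle\cdot,e'\rangle e\|_2\to0$. Put
$$
S_1=\Id+\tau\langle\cdot,e'\rangle e,\qquad G_1=S_1^*S_1 .
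$$
By \eqref{eq:G} and \eqref{eq:regular}, $\|G-G_1-A(g)\|_2\to0$.

Let $B$ be the compression of $A(g)$ to $\{e,e'\}^\perp$. The operator $A(g)-B$ has rank at most four and norm tending to zero, so $\|A(g)-B\|_2\to0$. The operator $G_1+B$ is block diagonal and has a uniformly bounded inverse. Lemma \ref{lem:gauss} therefore gives
$$
L(G)=L(G_1)+L(\Id+B)+o_\PP(1)=L(G_1)+u_n^\top Z_n-\tfrac12|u_n|^2+o_\PP(1).
$$
The covariance $G_1$ corresponds to replacing $(\xi_n,\eta_n)$ by $(\xi_n,\eta_n+\tau\xi_n)$. Thus $L(G_1)=\tau\xi_n\eta_n-\tau^2\xi_n^2/2$, which proves \eqref{eq:LAMN}.

Finally, the same compression changes each coordinate of $Z_n$ by $o_\PP(1)$ and makes it independent of $(\xi_n,\eta_n)$. This gives the joint convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For $v=\theta'-\theta$ we have $\kappa\le c$ and $\sigma\lesssim c$, and $\|R\|_2\lesssim c$ by Lemma \ref{key2}(a). Lemma \ref{key} gives $\|G-\Id\|_2\lesssim\sqrt c$. For small $c$, formula \eqref{eq:L} bounds the Kullback-Leibler divergence $-\EE L(G)$ by a constant multiple of $c$. By Pinsker's inequality the total variation distance is then at most $1/2$, and the usual two-point argument applies.
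\end{proof}

\begin{remark}
The factor $\min\{1,\alpha+\delta\}$ is caused by the initial condition. Let $H$ be known, and suppose that the stationary solution is observed on $[0,T]$ instead. Then $E$ is enlarged by the single vector $\Lambda^{1/2}m_\alpha$. The operator $G-\Id$ becomes the compression to the enlarged space of
$$
\tilde r=\frac{\alpha^2+\lambda^2}{\alpha'^2+\lambda^2}-1=v_2h_2+O(\kappa_2^2\Phi_2).
$$
It differs from $A(\tilde r)$ by at most $2\sup|\tilde r|\lesssim\kappa_2$ in Hilbert-Schmidt norm. The sufficiency argument then gives LAN in $\alpha$ as soon as $\alpha T\to\infty$.
\end{remark}

\subsection{Proof of Lemma \ref{key}}
Put $\Omega=\kappa_1\Phi_1+\kappa_2\Phi_2$. By Lemma \ref{lem:env} and \eqref{eq:sigma},
\begin{equation}\label{eq:Omega}
|g|+|\lambda g'|\lesssim\Omega,\qquad[\Omega]^2\lesssim\kappa^2+\kappa\sigma,\qquad T\int\Omega^4\lesssim\kappa^2\sigma^2 .
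\end{equation}
By Lemma \ref{lem:white}, $\|A(g)-A_0(g)\|_2\lesssim\sqrt\kappa(1+\sigma)$. So the second and third bounds need only be proved for $A_0(g)$.

For a unit vector $f\in E_0$, the probability density $|f|^2/2\pi$ is at most $T/2\pi$. Since $A_0(g)$ is self-adjoint, Jensen's inequality gives
$$
\|A_0(g)\|^4\le\frac T{2\pi}\int g^4\lesssim\kappa^2\sigma^2 .
$$
This proves the third bound.

Next, $2\sigma^2=\frac T{2\pi}\int g^2$ and $|d_\lambda(\mu)|^2=4\sin^2(T(\lambda-\mu)/2)/(\lambda-\mu)^2$. Hence
\begin{align*}
0\le2\sigma^2-\|A_0(g)\|_2^2&=\frac1{8\pi^2}\iint(g(\lambda)-g(\mu))^2|d_\lambda(\mu)|^2\,d\lambda\,d\mu\\
&\lesssim\sqrt T\iint\frac{(g(\lambda)-g(\mu))^2}{|\lambda-\mu|^{3/2}}\,d\lambda\,d\mu .
\end{align*}
If $|\lambda-\mu|\le\frac12\max\{|\lambda|,|\mu|\}$, then $\mu/\lambda\in[1/2,2]$ and $|g(\lambda)-g(\mu)|\lesssim\Omega(\lambda)|\lambda-\mu|/|\lambda|$. On the complement, use $(g(\lambda)-g(\mu))^2\lesssim\Omega(\lambda)^2+\Omega(\mu)^2$ and symmetry. In each region, integration in $\mu$ gives a contribution of at most
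$$
C\int\Omega^2\sqrt{T/|\lambda|}\,d\lambda\le C[\Omega]^2 .
$$
By \eqref{eq:Omega}, this proves the second bound.

Lemmas \ref{lem:white} and \ref{lem:env} show that $\|A(f)\|_2\lesssim1+\sqrt{L_i}$ whenever $|f|\le\Phi_i$. Write $V=A(v_2m_{\alpha'})$. Since $h_2=-2\operatorname{Re}m_\alpha$, we obtain
\begin{gather*}
\|D-A(v_1h_1)\|_2+\|V+V^*+A(v_2h_2)\|_2\lesssim\kappa(1+\sigma),\\
\|D\|_2+\|V\|_2\lesssim1+\sigma,\qquad\|V\|\le|v_2|/\alpha'\lesssim\kappa .
\end{gather*}
The last inequality is the bound on $S_0-\Id$. Now
$$
G_0-\Id=D-V-V^*+\big(V^*V-V^*D-DV+V^*DV\big),
$$
and the bracket has Hilbert-Schmidt norm $\lesssim\kappa(1+\sigma)$. This proves the first bound.

Finally, apply the third bound to the displacement $(v_1,0)$, whose value of $\sigma$ is $\lesssim\sigma$ by \eqref{eq:sigma}. Together with the estimate for $D-A(v_1h_1)$, this bounds $\|D\|$.\qed

\subsection{Proof of Lemma \ref{key2}}
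The Fourier transform of $e^{-\alpha|t|}$ is $2\alpha/(\alpha^2+\lambda^2)$, so
$$
p_\alpha=P\Big(\Lambda^{-1/2}\frac{2\alpha}{\alpha^2+\lambda^2}\Big).
$$
Using \eqref{eq:ratio} for $p_\alpha$ and direct integration for $q_\alpha$, we get
\begin{equation}\label{eq:pq}
\|p_\alpha\|^2+\alpha^2\|\partial_\alpha p_\alpha\|^2\lesssim\frac1{\alpha\Lambda(\alpha)},\qquad
\|q_\alpha\|^2+\alpha^2\|\partial_\alpha q_\alpha\|^2\le2\|\Lambda^{1/2}m_\alpha\|^2=\frac1\alpha+\frac{\Gamma(2H+1)}{\alpha^{2H}} .
\end{equation}
Hence
$$
\|p_\alpha\|^2\|q_\alpha\|^2\lesssim\frac{1+\alpha^\beta}{\alpha^2(a+\alpha^\beta)}.
$$
Since $a\asymp\delta$, and $\alpha^\beta\ge\alpha$ for $\alpha\le1$, this proves (a).

We turn to (b). By \eqref{eq:ratio}, $\mathcal G\asymp\Lambda(\alpha)$, so $J\asymp\alpha^{-2}(a+\alpha^\beta)^{-1}$. If $\alpha\le\delta^2$, then $\alpha^\beta\le\sqrt\alpha\le\delta$. If $\delta^2\le\alpha\le1$, then $\alpha^\beta\le\alpha\delta^{-4\delta}\lesssim\alpha$. Thus $J\asymp\alpha^{-2}(\alpha+\delta)^{-1}$.

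\emph{The vector $q_\alpha$.} Let $f_0\in E$ correspond to $\psi=\alpha^H\mathbf 1_{[0,1/\alpha]}$, and put $f_*=\alpha^H\Lambda^{1/2}m_\alpha$. Then
\begin{gather*}
\|f_0\|^2=1+\alpha^\beta\to1,\qquad\|f_*\|^2=\tfrac12\big(\alpha^\beta+\Gamma(2H+1)\big)\to1,\\
\langle f_0,f_*\rangle=H(2H-1)\int_0^1\!\!\int_0^\infty e^{-s}(s+t)^{-2\delta}\,ds\,dt\to1 .
\end{gather*}
So $\|f_*-f_0\|\to0$. Applying $P$, we obtain
\begin{equation}\label{eq:q}
\|\alpha^Hq_\alpha-f_0\|\to0,\qquad\|q_\alpha\|^2\sim\alpha^{-2H}.
\end{equation}

\emph{The vector $p_\alpha$.} We prove the following uniform version of the Szeg\H{o}-Krein formula:
\begin{equation}\label{eq:p}
\|p_\alpha\|^2\sim\frac1{2\alpha\mathcal G}.
\end{equation}
Let $\pi_\alpha$ be the Cauchy law with scale $\alpha$, and let $\mathcal L$ denote the Laplace transform. For $f=\Lambda^{1/2}\hat\psi\in E$, subharmonicity gives $\log|\mathcal L\psi(\alpha)|\le\int\log|\hat\psi|\,d\pi_\alpha$. Also $\int\log(\alpha^2+\lambda^2)\,d\pi_\alpha=\log(4\alpha^2)$. By Jensen's inequality,
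$$
4\alpha^2\mathcal G\,|\mathcal L\psi(\alpha)|^2\le\int|\hat\psi|^2\Lambda\,(\alpha^2+\lambda^2)\,d\pi_\alpha=2\alpha\|f\|^2 .
$$
Since $\mathcal L\psi(\alpha)=\langle f,p_\alpha\rangle$, this is the upper bound in \eqref{eq:p}.

For the lower bound, we may pass to a subsequence on which $w(\alpha)=1-1/\Lambda(\alpha)\to\omega\in[0,1]$. Then
$$
\frac{\Lambda(\alpha x)}{\Lambda(\alpha)}\to\Lambda_*(x)=1-\omega+\frac\omega{|x|},\qquad
\frac{\mathcal G}{\Lambda(\alpha)}\to\mathcal G_*=\exp\int\log\Lambda_*\,d\pi_1,
$$
with domination provided by \eqref{eq:ratio}. For $\varphi\in C_c^\infty(0,\infty)$, the function $\psi(t)=\varphi'(\alpha t)$ is eventually supported in $[0,T]$. Testing $p_\alpha$ against it gives
\begin{equation}\label{eq:test}
\liminf\alpha\Lambda(\alpha)\|p_\alpha\|^2\ge\frac{|\mathcal L\varphi(1)|^2}{\frac1{2\pi}\int|\hat\varphi(x)|^2x^2\Lambda_*(x)\,dx}.
\end{equation}

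Let $O$ be the outer function in the right half-plane with $|O(\ii x)|^2=x^2\Lambda_*(x)$. Since $\int\log|x|\,d\pi_1=0$, we have $|O(1)|^2=\mathcal G_*$. Consider the closed span of the functions $O\,\mathcal L\varphi$ in the Hardy space $\mathbb H^2$. It is invariant under multiplication by $e^{-sz}$, $s\ge0$. It contains the outer function $O(z)/(1+z)^2$, because $te^{-t}$ is a limit of such $\varphi$ in the first order Sobolev norm and $|O(\ii x)|^2\lesssim1+x^2$. By the Beurling-Lax theorem \cite{DM}, a closed invariant subspace that contains an outer function is all of $\mathbb H^2$.

Evaluation at $1$ has squared norm $1/2$ on $\mathbb H^2$. The supremum over $\varphi$ of the right side of \eqref{eq:test} is therefore $1/(2\mathcal G_*)$, and \eqref{eq:p} is proved.

\emph{Conclusion.} By \eqref{eq:q} and \eqref{eq:p}, $\|p_\alpha\|^2\|q_\alpha\|^2\sim J$. Since $0\le\langle f_0,p_\alpha\rangle\le\alpha^{H-1}$,
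$$
\frac{\langle f_0,p_\alpha\rangle^2}{\|p_\alpha\|^2}\lesssim\alpha^\beta\Lambda(\alpha)=\alpha^\beta+a\to0 .
$$
With \eqref{eq:q}, this gives the asymptotic orthogonality. Finally, \eqref{eq:q} and \eqref{eq:p} show that the right sides in \eqref{eq:pq} have the orders of $\|p_\alpha\|^2$ and $\|q_\alpha\|^2$. Integrating the derivative bounds from $\alpha$ to $\alpha'$ proves the last assertion.\qed

\subsection{Proof of Proposition \ref{prop:limits}}
Since $\alpha$ is known, we observe $M^H$ on $[0,T]$. Relative to Wiener measure its covariance operator is $\Id+K_H$, where $K_H$ has kernel $H(2H-1)|t-s|^{2H-2}$.

(a) The Schur test gives $\|K_H\|\le2HT^\beta\to0$. Let $H$ and $H'$ correspond to $u$ and $u'$, and put $\gamma=2H+2H'-3=(u+u')T/2$. Then
$$
\frac12\operatorname{tr}(K_HK_{H'})=HH'(2H-1)(2H'-1)\frac{T^{1+\gamma}}{\gamma(1+\gamma)}\to\frac9{32(u+u')}=\frac9{32}\int_0^\infty e^{-us}e^{-u's}ds .
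$$
Apply Lemma \ref{lem:gauss}(b) and the Cram\'er-Wold device. The log-densities with respect to Wiener measure converge jointly, for any finite set of values of $u$, to those of the stated experiment.

(b) The process $T^{-1/2}M^H_{Tt}$, $t\in[0,1]$, has covariance operator $\Id+T^\beta K_H$ on $L^2[0,1]$. Put $c_T=T^\beta H(2H-1)$, so that $c_T\sim T$. The kernel of $T^\beta K_H$ is
$$
c_T+c_T\big(|t-s|^{-2u/T}-1\big),
$$
and the second term converges to $2u\log(1/|t-s|)$ in $L^2([0,1]^2)$.

Split $L^2[0,1]$ into the constants and their orthogonal complement, and divide the constant coordinate by $\sqrt T$. This transformation does not depend on $u$. The difference between the resulting covariance operator and $1\oplus(\Id+2uK_*)$ tends to zero in Hilbert-Schmidt norm, where $K_*$ is the compression of the logarithmic kernel to the complement. We have $K_*\ge0$, since it is a limit of nonnegative operators. By \eqref{eq:L} and Pinsker's inequality, the laws converge in total variation for each $u$. In the limit the constant coordinate is independent of the others and its law does not depend on $u$, so it can be discarded.\qed

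\end{document}
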